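\documentclass[11pt]{article}
\usepackage{palatino,amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cl}{\mathrm{C}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\allowdisplaybreaks

\title{A Nonlocal Box Either Never Improves the Capacity of Classical Channels with CSIT or Yields Unbounded Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar showed that certain measurements on Bell pairs improve the capacity of classical point-to-point channels with causal CSIT (channel state information at the transmitter). We determine exactly which correlations can do so. For a non-signaling box with finite alphabets, available in unlimited supply, a single-copy entropy criterion separates two extremes. If the box meets the criterion, it improves the capacity of no finite channel, with causal or non-causal CSIT. Otherwise, for every $\epsilon>0$ there is a finite channel whose classical capacity is at most $\epsilon$ even with non-causal CSIT, and whose box-assisted capacity with causal CSIT is at least $1/\epsilon$. The criterion differs from Bell locality: every quantum box with two transmitter settings meets it, including the optimal CHSH correlation. We also show that, under causal CSIT, finite-dimensional entanglement never improves the capacity of a channel with a binary state, and we characterize the channels whose zero-error capacity it activates.
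\end{abstract}

\section{Introduction}
Neither entanglement \cite{BSST} nor any other non-signaling resource \cite{Matthews} improves the capacity of a classical memoryless channel. Yao and Jafar \cite{YJ} discovered that this changes when the channel has a random state that the transmitter learns causally. By measuring one Bell pair per channel use, they obtained gains approaching a factor of $12/\pi^2$. They also showed that every pseudo-telepathy strategy activates the zero-error capacity of some channel with state.

\subsubsection*{The Source of the Advantage}
A capacity gain requires nonlocal correlations, since local ones amount to common randomness. The converse is much less clear. A Bell inequality is linear in the correlation, whereas capacity is entropic. Moreover, a classical receiver need not commit to an answer for each channel use, as a player in a nonlocal game must. It can decode using the whole hidden variable. We therefore ask: \emph{which nonlocal correlations improve the capacity of some point-to-point channel with state, and by how much?} A negative answer for a given correlation must cover every channel, every blocklength, and every adaptive way of combining many copies.

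\subsubsection*{Connection to Prior Work}
The classical capacities with causal and non-causal CSIT are due to Shannon \cite{Shannon} and to Gelfand and Pinsker \cite{GP}. Formulas with unrestricted entanglement appear in \cite{Dupuis,Pereg}. Formulas with unrestricted non-signaling assistance, which can give unbounded gains, appear in \cite{YJvirtual,YJns}. Unbounded gains from entanglement among the transmitters of a multiple access channel are shown in \cite{YJmac}. These works do not decide whether a specified correlation is useful on point-to-point channels.

The closest work in spirit is \cite{NotAll}, which characterizes the shared states that improve the classical capacity of some \emph{quantum} channel and finds entangled states that never do. Our channels are classical, and our resource is an arbitrary non-signaling box. A related line of work concerns information causality \cite{IC}, a principle that all quantum correlations obey. A generalized form of it recovers the quantum correlators of the simplest Bell scenario \cite{GM}. Our criterion gives the same boundary for those correlators, but some quantum boxes violate it once the transmitter has three settings.

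We borrow several ideas. The criterion resembles the ``less noisy'' order \cite{KM}. Our codes use position-based decoding \cite{AJW}. We implement a linear reward through a rarely delivered large message, as in Shor's channel extension \cite{Shor}, which is also adapted in \cite{NotAll}. Our amplification step hides the output among decoys, as in the convex-split lemma \cite{ADJ}.

\subsubsection*{Overview of Results}
All alphabets are finite and all quantum systems are finite-dimensional. The number of copies of a resource is not limited.
\begin{enumerate}
\item A box improves no capacity if it has an \emph{entropic model} (Definition \ref{def:model}). Otherwise it gives unbounded gains, both additive and multiplicative, over a sequence of channels with growing alphabets (Theorem \ref{thm:main}). This is our main result.
\item Every quantum box with two transmitter settings has an entropic model. No entangled state improves the capacity with causal CSIT of a channel with two states (Theorem \ref{thm:two}).
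\item For boxes with unbiased binary outputs, the criterion is an explicit matrix inequality (Theorem \ref{thm:binary}). A Bell-pair experiment with three transmitter settings violates it. Hence the gain from entanglement is unbounded and persists under non-causal CSIT, which answers two questions in \cite{YJ}. Unbounded gains also survive substantial depolarizing noise (Theorem \ref{thm:noise}).
\item Entanglement activates the zero-error capacity with causal CSIT exactly when a game defined by the channel is a pseudo-telepathy game (Theorem \ref{thm:zero}). This settles the zero-error question on graph channels left open in \cite{YJ}.
\end{enumerate}

\section{Problem Formulation}
\subsection{Notation}
Logarithms are natural and rates are in nats. We write $[n]=\{1,\dots,n\}$ and
\[
\varphi(u)=u\ln u,\qquad d(u,p)=u\ln(u/p)-u+p\ge0\qquad(u\ge0,\ p>0),
\]
with $0\ln0=0$. The relative entropy of two distributions is $D(\pi\|Q)=\sum_y d(\pi(y),Q(y))$. For positive semidefinite operators, not necessarily normalized, $D(\omega\|\rho)=\Tr[\omega(\ln\omega-\ln\rho)]$. The Schatten $q$-norm is $\|\cdot\|_q$. We use the Gibbs inequality
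\begin{equation}\label{eq:gibbs}
\E_\pi V\le D(\pi\|Q)+\ln\E_Q e^V.
\end{equation}

\subsection{Communication over a classical channel with CSIT}
A channel with state consists of a transition law $\mN(y\mid x,s)$ and a state distribution $\mP_S$ of full support, on alphabets $\mathcal X,\mathcal Y,\mathcal S$. It is memoryless and its states are i.i.d. A scheme of blocklength $n$ conveys a uniform message $W\in[M]$. When it chooses $X_t$, the transmitter knows $S^t$ under causal CSIT and $S^n$ under non-causal CSIT. The receiver observes $Y^n$.

\subsection{Box-assisted and entanglement-assisted coding schemes}
A \emph{box} is a conditional distribution $P(a,b\mid i,j)$. The transmitter has setting $i\in\mathcal I$ and outcome $a\in\mathcal A$, and the receiver has setting $j$ and outcome $b$. We put $m=|\mathcal I|$. Boxes are non-signaling, so the marginals $P(a\mid i)$ and $P(b\mid j)$ are well defined. When $P(b\mid j)>0$, let $P(a\mid i,j,b)=P(a,b\mid i,j)/P(b\mid j)$. A box is \emph{quantum} if it arises from local measurements on a shared state.

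A \emph{$P$-assisted scheme} uses common randomness and any finite number of independent copies of $P$. Each party may query its side of each copy once. It may choose the next copy and the next setting using everything it knows at that moment.

An \emph{entanglement-assisted scheme} is defined as in \cite{YJ}. The parties share a state $\rho_{AB}$. The transmitter obtains each $X_t$ from an instrument on $A$, chosen according to its current knowledge, and the receiver measures $B$ according to $Y^n$. The scheme is \emph{$\rho$-assisted} if the shared resource consists of common randomness and finitely many copies of a fixed state $\rho$. Joint operations on the copies are allowed.

\subsection{Rate and capacity}
Each capacity is the supremum of the rates $\frac1n\ln M$ achievable with vanishing error probability. Table \ref{tab:cap} lists the notation. We write $c_0^{\EA}$ and $C_0^{\EA}$ for the one-shot and asymptotic entanglement-assisted zero-error capacities with causal CSIT, and $C_0^{\cl}$ for the classical asymptotic one.

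\begin{table}[h]
\centering
\caption{Capacities with vanishing error}\label{tab:cap}
\begin{tabular}{|l|c|c|}\hline
Resource & Causal CSIT & Non-causal CSIT\\\hline
Common randomness & $C^{\cl}$ & $C^{\cl}_{\nc}$\\\hline
Copies of a box $P$ & $C^{P}$ & $C^{P}_{\nc}$\\\hline
Copies of a state $\rho$ & $C^{\rho}$ & $C^{\rho}_{\nc}$\\\hline
Arbitrary entanglement & $C^{\EA}$ & $C^{\EA}_{\nc}$\\\hline
\end{tabular}
\end{table}

Recall that $C^{\cl}=\max I(U;Y)$ over $U$ independent of $S$, and that $C^{\cl}_{\nc}=\max[I(U;Y)-I(U;S)]$ over arbitrary $U$. In both cases $X$ is a function of $(U,S)$. The standard converse proofs \cite[Ch.~7]{EGK} show that, for any $U$ independent of $S^n$,
\begin{equation}\label{eq:converse}
I(U;Y^n)\le\begin{cases}nC^{\cl}&\text{if each $X_t$ is a function of $(U,S^t)$},\\ nC^{\cl}_{\nc}&\text{if $X^n$ is a function of $(U,S^n)$}.\end{cases}
\end{equation}
For a distribution $\pi$ on $\mathcal S\times\mathcal X$, let $\pi_S$ be its state marginal and $\pi_Y$ the induced output law. For every $Q$ of full support on $\mathcal Y$,
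\begin{equation}\label{eq:Delta}
C^{\cl}\le C^{\cl}_{\nc}\le\Delta(Q)\triangleq\max_\pi\big[D(\pi_Y\|Q)-D(\pi_S\|\mP_S)\big].
\end{equation}
This holds because $I(U;Y)\le\E D(\mP_{Y|U}\|Q)$ and $I(U;S)=\E D(\mP_{S|U}\|\mP_S)$.

\section{Results}
\subsection{A box gives either no gain or unbounded gains}
An \emph{assignment} $\lambda\in\mathcal A^{\mathcal I}$ specifies an outcome for every transmitter setting. For $h\colon\mathcal I\times\mathcal A\to\mathbb R$, define
\[
\hat h(\lambda)=\sum_i h(i,\lambda(i)),\quad h_j(b)=\sum_{i,a}h(i,a)P(a\mid i,j,b),\quad \bar h=\sum_{i,a}h(i,a)P(a\mid i).
\]
Let $B_j$ have law $P(\cdot\mid j)$, so that $\E h_j(B_j)=\bar h$.

\begin{definition}[Entropic model]\label{def:model}
An entropic model of $P$ is a random assignment $\Lambda$ such that
\begin{equation}\label{eq:model}
\E\varphi\big(h_j(B_j)\big)\le\E\varphi\big(\hat h(\Lambda)\big)\qquad\text{for all $j$ and all $h\ge0$}.
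\end{equation}
\end{definition}

One may think of $h_j(b)$ as the probability of some channel output given the receiver's outcome, and of $\hat h(\lambda)$ as its probability given a hidden variable. Then \eqref{eq:model} says that the hidden variable is at least as informative as any measurement of the receiver. Bell locality asks for more, namely that the receiver's outcome can be generated from $\Lambda$. In that case $h_j(B_j)=\E[\hat h(\Lambda)\mid B_j]$, and Jensen's inequality gives \eqref{eq:model}.

\begin{remark}\label{rem:moments}
Replace $h$ by $th$ in \eqref{eq:model}, divide by $t$, and let $t\to0$ and $t\to\infty$. This gives $\E\hat h(\Lambda)=\bar h$, so $\Lambda(i)$ has law $P(\cdot\mid i)$. Next take $h=1/m+tg$ for any real-valued $g$ and expand to second order in $t$. This gives
\begin{equation}\label{eq:var}
\E\,g_j(B_j)^2\le\E\,\hat g(\Lambda)^2.
\end{equation}
\end{remark}

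\begin{theorem}[Criterion and dichotomy]\label{thm:main}
Let $P$ be a box.
\begin{enumerate}
\item[(a)] If $P$ has an entropic model, then $C^P=C^{\cl}$ and $C^P_{\nc}=C^{\cl}_{\nc}$ for every channel with state.
\item[(b)] If $P$ has no entropic model, then $C^P>C^{\cl}_{\nc}$ for some channel with state alphabet $\mathcal I$. Moreover, for every $\epsilon>0$ there is a channel, with alphabets depending on $\epsilon$, such that
\[
C^{\cl}\le C^{\cl}_{\nc}\le\epsilon\qquad\text{and}\qquad C^P_{\nc}\ge C^P\ge1/\epsilon.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:main}. Part (a) rests on the fact that \eqref{eq:model} extends to many copies queried adaptively. For part (b), we turn a separating hyperplane into a channel with a small gain. We then hide a long block of its outputs in a list of decoys. The list is long enough to remove almost all classical information, but short enough that the boxes still identify the message.

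\begin{corollary}[Shared states]\label{cor:states}
For every bipartite state $\rho$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $C^\rho_{\nc}=C^{\cl}_{\nc}$ for every channel with state.
\item[(ii)] For every $\epsilon>0$, some channel has $C^{\cl}_{\nc}\le\epsilon$ and $C^\rho\ge1/\epsilon$.
\end{enumerate}
\end{corollary}

\subsection{Two quantum measurements at the transmitter never help}
\begin{theorem}[Two settings and two states]\label{thm:two}
\leavevmode
\begin{enumerate}
\item[(a)] Every quantum box with $|\mathcal I|=2$ has an entropic model, whatever its outcome alphabets and its number of receiver settings.
\item[(b)] With causal CSIT, every channel with $|\mathcal S|=2$ satisfies $C^{\EA}=C^{\cl}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:two}. By part (a), unlimited copies of the optimal quantum CHSH box improve no point-to-point capacity in our model. The same box more than doubles the sum capacity of a multiple access channel with causal CSIT \cite[Prop.~1]{YJmac}. Part (b) gives the exact entanglement-assisted capacity of all binary-state channels. It does not extend to three states, as the noisy $\mathcal K_3$ channel of \cite{YJ} shows.

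\subsection{The criterion is explicit for unbiased binary boxes}
An \emph{unbiased binary box} has $a,b\in\{\pm1\}$ and $P(a,b\mid i,j)=(1+ab\,c_{ij})/4$. Let $c_j=(c_{ij})_i\in\mathbb R^m$, and let $\mathrm{CUT}_m$ be the convex hull of the matrices $\lambda\lambda^\top$ with $\lambda\in\{\pm1\}^m$.

\begin{theorem}[Unbiased binary boxes]\label{thm:binary}
An unbiased binary box has an entropic model if and only if some $\Gamma\in\mathrm{CUT}_m$ satisfies
\begin{equation}\label{eq:cut}
\Gamma\succeq c_jc_j^\top\qquad\text{for all }j.
\end{equation}
Every unbiased binary box with an entropic model is quantum. For $m=2$, the converse also holds.
\end{theorem}

The proof is in Appendix \ref{app:binary}. Among unbiased binary boxes with two transmitter settings, the gain therefore jumps from none to unbounded exactly at the boundary of the quantum set.

With three settings, the jump occurs inside the quantum set. Take $i\in[3]$ and $j\in[2]$, with $c_{ij}=1$ if $i=j$ and $c_{ij}=-1/2$ otherwise. This box comes from measuring a Bell pair along coplanar directions $120^\circ$ apart. Suppose that \eqref{eq:cut} holds. The matrix $\Gamma-c_jc_j^\top$ has a zero in position $(j,j)$, so its $j$th row vanishes. Hence all off-diagonal entries of $\Gamma$ equal $-1/2$, and the entries of $\Gamma$ sum to $0$. This contradicts $(\lambda_1+\lambda_2+\lambda_3)^2\ge1$. So this box gives unbounded gains. By Theorem \ref{thm:two}, it gives no gain when the two parties exchange roles.

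Now let $\rho_v=v|\Phi\rangle\langle\Phi|+(1-v)\Id/4$, where $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$ and $v\in[0,1]$.

\begin{theorem}[Noisy Bell pairs]\label{thm:noise}
\leavevmode
\begin{enumerate}
\item[(a)] All boxes obtained by measuring the two qubits of one copy of $\rho_v$ in orthonormal bases have entropic models if and only if $v\le\sqrt3/2$.
\item[(b)] With joint measurements on several copies, $\rho_v$ satisfies alternative (ii) of Corollary \ref{cor:states} whenever $v>1/\sqrt3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:noise}. Part (a) is the exact noise threshold for schemes that measure each qubit separately in a basis, as the capacity schemes of \cite{YJ} do. Part (b) includes states whose single copies are local under all projective measurements, since this is the case for $v\le0.65$ \cite{AGT}.

\subsection{Zero-error activation is equivalent to pseudo-telepathy}
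Call $(x,s)$ and $(x',s')$ \emph{confusable} if $\mN(y\mid x,s)\mN(y\mid x',s')>0$ for some $y$. In the \emph{channel game}, two separated players receive arbitrary $s,s'\in\mathcal S$ and answer $x,x'\in\mathcal X$. They win if $(x,s)$ and $(x',s')$ are not confusable. A perfect deterministic strategy is the same thing as a one-shot zero-error code with two messages. By \cite[Lemma 1]{YJ}, one exists if and only if $C_0^{\cl}>0$.

\begin{theorem}[Activation]\label{thm:zero}
With causal CSIT, the following are equivalent: $c_0^{\EA}>0$; $C_0^{\EA}>0$; the channel game has a perfect quantum strategy. In particular, if $|\mathcal X|=2$ and $C_0^{\cl}=0$, then $C_0^{\EA}=0$.
\end{theorem}

The proof is in Appendix \ref{app:zero}. The graph channels of \cite{YJ} have binary inputs, so $C_0^{\EA}=0$ for every non-bipartite graph, by \cite[Thm.~3]{YJ}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
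\subsection{Converse for boxes with an entropic model}
Consider a scheme with $k$ copies of $P$. We may fix its randomness without lowering the probability of success. By adding dummy queries at the end, we may also assume that both parties query every copy.

Fix the receiver's query procedure. Its outcome vector $\bb$, indexed by the copies, determines the settings $j_l(\bb)$ that it used. For $F\colon\mathcal I^k\times\mathcal A^k\to\mathbb R_{\ge0}$, put
\begin{gather*}
\widetilde P(\bb)=\prod_lP(b_l\mid j_l(\bb)),\qquad
\widetilde F(\bb)=\sum_{\bi,\ba}F(\bi,\ba)\prod_lP(a_l\mid i_l,j_l(\bb),b_l),\\
\widehat F(\lambda_1,\dots,\lambda_k)=\sum_{\bi}F\big(\bi,(\lambda_l(i_l))_l\big).
\end{gather*}
Here $\widetilde P$ is a probability distribution, and we ignore $\bb$ outside its support. Let $\Lambda^k$ consist of $k$ independent copies of the entropic model.

\begin{lemma}\label{lem:adaptive}
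For every $F\ge0$ and every query procedure,
$\sum_\bb\widetilde P(\bb)\varphi(\widetilde F(\bb))\le\E\varphi(\widehat F(\Lambda^k))$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Relabel the copies so that the first query goes to copy $1$, with setting $j$. Given its outcome $b_1$, the remaining queries form a procedure on $k-1$ copies. Apply the induction hypothesis to that procedure and to
\[
F^{b_1}(\bi',\ba')=\sum_{i,a}F\big((i,\bi'),(a,\ba')\big)P(a\mid i,j,b_1)\ge0.
\]
This bounds the left side by $\sum_{b_1}P(b_1\mid j)\,\E\varphi(\widehat{F^{b_1}}(\Lambda_2,\dots,\Lambda_k))$. Now fix $\lambda_2,\dots,\lambda_k$ and define
\[
h(i,a)=\sum_{\bi'}F\big((i,\bi'),(a,(\lambda_l(i_l))_{l\ge2})\big)\ge0.
\]
Then $\widehat{F^{b_1}}(\lambda_2,\dots,\lambda_k)=h_j(b_1)$ and $\widehat F(\lambda_1,\dots,\lambda_k)=\hat h(\lambda_1)$. Apply \eqref{eq:model} and average over $\lambda_2,\dots,\lambda_k$.
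\end{proof}

The transmitter's settings and channel inputs are functions $\bi(w,s^n,\ba)$ and $x^n(w,s^n,\ba)$. For $y\in\mathcal Y^n$, define
\[
F_{w,y}(\bi,\ba)=\sum_{s^n:\ \bi(w,s^n,\ba)=\bi}\mP_S^{\otimes n}(s^n)\,\mN^{\otimes n}\big(y\mid x^n(w,s^n,\ba),s^n\big).
\]
Then $\Pr(y,\bb\mid w)=\widetilde P_y(\bb)\widetilde F_{w,y}(\bb)$, where the tildes refer to the procedure that the receiver follows on seeing $y$.

Compare this with a classical encoder that runs the same program, but answers a query $i$ to copy $l$ with $\Lambda_l(i)$. It is causal whenever the original encoder is. By Remark \ref{rem:moments}, it produces the same law of $(W,Y^n)$. For fixed $(w,s^n,\lambda^k)$, exactly one vector of settings is consistent with the program, since each query is forced by the earlier answers. Hence $\Pr(y\mid w,\lambda^k)=\widehat F_{w,y}(\lambda^k)$.

Let $\mathbf B$ denote the receiver's outcomes in the assisted scheme. Then
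\begin{align}
I(W;Y^n,\mathbf B)&\le H(Y^n)+\frac1M\sum_{w,y,\bb}\widetilde P_y(\bb)\,\varphi\big(\widetilde F_{w,y}(\bb)\big)\label{eq:c1}\\
&\le H(Y^n)+\frac1M\sum_{w,y}\E\varphi\big(\widehat F_{w,y}(\Lambda^k)\big)=I(W,\Lambda^k;Y^n).\label{eq:c2}
\end{align}
Step \eqref{eq:c1} bounds the mutual information by the average divergence from the distribution $\Pr(y)\widetilde P_y(\bb)$. Step \eqref{eq:c2} is Lemma \ref{lem:adaptive}, and its last expression refers to the classical encoder. By \eqref{eq:converse} with $U=(W,\Lambda^k)$, that expression is at most $nC^{\cl}$ for a causal scheme and $nC^{\cl}_{\nc}$ for a non-causal one. Fano's inequality proves part (a).

\subsection{A coding lemma}
A \emph{bundle} consists of finitely many copies of $P$ and a finite shared random variable.

\begin{lemma}\label{lem:score}
Suppose that the transmitter computes $X$ from $S$ and a bundle, and that the receiver computes a score $\ell\ge0$ from $Y$ and the same bundle. Suppose also that, for every fixed output $y$, the score has mean $1$ when it is computed on a bundle that the transmitter has not used. Then $C^P\ge\E\ln\ell$.
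\end{lemma}
\begin{proof}
Provide an independent bundle for each pair $(w,t)\in[M]\times[n]$. At time $t$ the transmitter uses bundle $(W,t)$. The receiver computes $\ell_{w,t}$ from $Y_t$ and bundle $(w,t)$, for all $w$ and $t$. It looks for a unique $w$ with $\prod_t\ell_{w,t}\ge e^{nR}$. If $R<\E\ln\ell$, the true message passes with probability tending to $1$, by the law of large numbers. For any other message, the scores are independent with mean $1$ given $Y^n$. By Markov's inequality it passes with probability at most $e^{-nR}$. Thus every rate below $R$ is achievable.
\end{proof}

\subsection{A channel with a strict gain}
Assume that $P$ has no entropic model. Each pair $(h,j)$ violates \eqref{eq:model} on an open set of distributions of $\Lambda$, and these sets cover the probability simplex. Choose a finite subcover, given by pairs $(h^\tau,j_\tau)$. The minimax theorem yields a distribution $q$ on the indices $\tau$ with
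\begin{equation}\label{eq:sep}
\max_\lambda\sum_\tau q_\tau\varphi\big(\hat h^\tau(\lambda)\big)<\sum_\tau q_\tau\E\varphi\big(h^\tau_{j_\tau}(B_{j_\tau})\big).
\end{equation}
Discard the indices with $q_\tau=0$. By continuity, we may assume that each $h^\tau$ is strictly positive. Put $p_\tau=\bar h^\tau$ and
\[
c(i,a)=\kappa+\sum_\tau q_\tau(1+\ln p_\tau)h^\tau(i,a),
\]
where the constant $\kappa$ makes $c$ strictly positive. Since $\varphi(u)=d(u,p)+(1+\ln p)u-p$, inequality \eqref{eq:sep} becomes
\begin{equation}\label{eq:ab}
\alpha\triangleq\max_\lambda\Big[\sum_\tau q_\tau d(\hat h^\tau(\lambda),p_\tau)+\hat c(\lambda)\Big]
<\beta\triangleq\sum_\tau q_\tau\E\,d\big(h^\tau_{j_\tau}(B_{j_\tau}),p_\tau\big)+\bar c.
\end{equation}
Note that $\alpha>0$.

\medskip\noindent{\bf [Channel]} We will choose an integer $K\ge3$ and then a small $\delta>0$. The state $i$ is uniform on $\mathcal I$, and the input is $(a,z)\in\mathcal A\times[K]$. The output is $Y=(\tau,Z)$, where $\tau\sim q$ is independent of the state and the input, and
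\begin{equation}\label{eq:channel}
Z=\begin{cases}\star&\text{with probability }\delta m\,h^\tau(i,a),\\ z&\text{with probability }\delta m\,c(i,a)/\ln K,\\ \bot&\text{otherwise.}\end{cases}
\end{equation}

\noindent{\bf [Assisted rate]} A bundle is one box and a shared uniform $z\in[K]$. The transmitter queries the box with the state $i$, obtains $a$, and sends $(a,z)$. The receiver queries with $j_\tau$, obtains $b$, and sets
\begin{equation}\label{eq:score}
\ell(\tau,Z;b,z)=\begin{cases}h^\tau_{j_\tau}(b)/p_\tau&\text{if }Z=\star,\\ K\cdot\mathbb I[Z=z]&\text{if }Z\in[K],\\ 1&\text{if }Z=\bot.\end{cases}
\end{equation}
On an unused bundle this has mean $1$ for every $(\tau,Z)$. On the bundle in use,
\[
\Pr(\tau,Z=\star,b)=\delta q_\tau P(b\mid j_\tau)h^\tau_{j_\tau}(b),\qquad\Pr(Z\in[K])=\delta\bar c/\ln K.
\]
Since $\E h^\tau_{j_\tau}(B_{j_\tau})=p_\tau$, it follows that $\E\ln\ell=\delta\beta$. Lemma \ref{lem:score} gives $C^P\ge\delta\beta$.

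\medskip\noindent{\bf [Classical bound]} Let $Q(\tau,Z)=q_\tau Q(Z\mid\tau)$. Here $Q(\cdot\mid\tau)$ gives mass $\delta p_\tau$ to $\star$, mass $\delta\bar c/(K\ln K)$ to each element of $[K]$, and the remaining mass to $\bot$. For a distribution $\pi$ of $(i,a,z)$, put
\[
u_\tau=m\E_\pi h^\tau,\qquad u_c=m\E_\pi c,\qquad G(\pi)=\sum_\tau q_\tau d(u_\tau,p_\tau)+u_c.
\]
Split the sum $D(\pi_Y\|Q)=\sum_yd(\pi_Y(y),Q(y))$ according to $Z$.
\begin{itemize}
\item The terms with $Z=\star$ contribute $\delta\sum_\tau q_\tau d(u_\tau,p_\tau)$.
\item The terms with $Z\in[K]$ contribute at most $\delta u_c+\delta\,d(u_c,\bar c)/\ln K$, because every distribution on $[K]$ has divergence at most $\ln K$ from the uniform one.
\item The terms with $Z=\bot$ contribute $O(\delta^2)$, because both conditional probabilities are $1-O(\delta)$.
\end{itemize}
Therefore, with implied constants independent of $\pi$, $K$ and $\delta$,
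\begin{equation}\label{eq:expand}
D(\pi_Y\|Q)\le\delta\big[G(\pi)+O(1/\ln K)+O(\delta)\big].
\end{equation}

If $\pi_S$ is uniform, then $((u_\tau)_\tau,u_c)$ is the average of $((\hat h^\tau(\lambda))_\tau,\hat c(\lambda))$ under the weights $\prod_i\pi(\lambda(i)\mid i)$. Convexity then gives $G(\pi)\le\alpha$. By compactness, there is $\eta>0$ such that $G(\pi)\le(\alpha+\beta)/2$ whenever $D(\pi_S\|\mP_S)\le\eta$. This $\eta$ does not depend on $K$ or $\delta$, since $G$ depends only on the law of $(i,a)$.

Choose $K$ large and $\delta$ small enough that the two error terms in \eqref{eq:expand} total less than $(\beta-\alpha)/2$, and that $D(\pi_Y\|Q)\le\eta$ for all $\pi$. The expression maximized in \eqref{eq:Delta} is then below $\delta\beta$ if $D(\pi_S\|\mP_S)\le\eta$, and negative otherwise. Hence
\begin{equation}\label{eq:gap}
C^{\cl}_{\nc}\le\Delta(Q)<\delta\beta\le C^P.
\end{equation}
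This proves the first assertion of part (b).

\subsection{Amplifying the gain}
Keep the channel \eqref{eq:channel}, and fix $R_1,R_2$ with $\Delta(Q)<R_1<R_2<\delta\beta$. For $f\colon\mathcal Y^n\to\mathbb R_{\ge0}$ and $\theta\in(0,1)$, define
\[
T^n_\theta f(s^n)=\max_{x^n}\Big(\sum_{y^n}\mN^{\otimes n}(y^n\mid x^n,s^n)f(y^n)^\theta\Big)^{1/\theta}.
\]

\begin{lemma}\label{lem:functional}
There is $\theta\in(0,1)$ such that $\E\,T^n_\theta f(S^n)\le e^{nR_1}\E_{Q^{\otimes n}}f$ for all $n$ and all $f\ge0$.
\end{lemma}
\begin{proof}
First let $n=1$, and put $T_0f(s)=\max_x\prod_yf(y)^{\mN(y\mid x,s)}$ with $0^0=1$. For $f>0$, let $\pi_S(s)$ be proportional to $\mP_S(s)T_0f(s)$, and let $\pi$ choose a maximizing $x$ for each $s$. By \eqref{eq:gibbs},
\[
\ln\E\,T_0f(S)=\E_\pi\ln f(Y)-D(\pi_S\|\mP_S)\le\ln\E_Qf+\Delta(Q).
\]
By continuity, $\E\,T_0f(S)\le e^{\Delta(Q)}\E_Qf$ for all $f\ge0$. As $\theta\downarrow0$, the continuous functions $f\mapsto\E\,T^1_\theta f(S)$ decrease to the continuous function $f\mapsto\E\,T_0f(S)$. By Dini's theorem, the convergence is uniform on the compact set $\{f\ge0:\E_Qf=1\}$. Homogeneity now gives the case $n=1$ for some $\theta$.

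For $n>1$ and $s'\in\mathcal S^{n-1}$, let $f_{s'}(y)=T^{n-1}_\theta[f(y,\cdot)](s')$. Moving the maximum over the last $n-1$ inputs inside the sum over the first output gives $T^n_\theta f(s,s')\le T^1_\theta f_{s'}(s)$. The average of the right side over $s$ is at most $e^{R_1}\sum_yQ(y)f_{s'}(y)$. Now average over $s'$ and use the induction hypothesis for each $y$.
\end{proof}

\noindent{\bf [List channel]} Let $L=\lceil e^{nR_2}\rceil$. We define a new channel, one use of which has state $S^n$ and input $X^n$. It runs \eqref{eq:channel} $n$ times to obtain $Y^n=(\tau^n,Z^n)$, and it outputs
\[
\big(\tau^n,Z^{(1)},\dots,Z^{(L)}\big).
\]
One uniformly chosen entry of this list is $Z^n$, and its position is not revealed. The other entries are independent decoys drawn from $Q^{\otimes n}(\cdot\mid\tau^n)$. All entries share the same $\tau^n$. This matters because the receiver can query each box only once.

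\medskip\noindent{\bf [Assisted rate]} A bundle now consists of $n$ of the earlier bundles, and the transmitter acts in each coordinate as before. The receiver queries box $t$ with $j_{\tau_t}$, obtains $b_t$, and computes
\[
\ell^*=\frac1L\sum_{l=1}^L\prod_{t=1}^n\ell\big(\tau_t,Z^{(l)}_t;b_t,z_t\big).
\]
On an unused bundle every product has mean $1$, and so does $\ell^*$. On the bundle in use, keeping only the true entry gives $\E\ln\ell^*\ge n\delta\beta-\ln L$. By Lemma \ref{lem:score}, the list channel satisfies
\begin{equation}\label{eq:large}
C^P\ge n(\delta\beta-R_2)-\ln2.
\end{equation}

\noindent{\bf [Classical bound]} We apply \eqref{eq:Delta} to the list channel. The reference law $Q^*$ draws $\tau^n\sim q^{\otimes n}$ and makes all $L$ entries decoys. Let $\pi$ be any distribution of $(S^n,X^n)$, let $\pi^*$ be the resulting output law of the list channel, and put $r=\pi_{Y^n}/Q^{\otimes n}$. The density of $\pi^*$ with respect to $Q^*$ is $\frac1L\sum_lr(\tau^n,Z^{(l)})$.

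The sequence $\tau^n$ has the same law under $\pi$ and under $Q^{\otimes n}$. Each decoy term $r(\tau^n,Z^{(l)})$ therefore has conditional mean $1$. Put $f=r/L$. Jensen's inequality over the decoys gives
\[
D(\pi^*\|Q^*)\le\E_\pi\ln\big(1+f(Y^n)\big).
\]
Use $\ln(1+f)\le\theta^{-1}\ln(1+f^\theta)$, and then Jensen's inequality given $(S^n,X^n)$. The right side is at most $\E_\pi V(S^n)$, where $V=\theta^{-1}\ln\big(1+(T^n_\theta f)^\theta\big)$. With expectations now taken under $\mP_S^{\otimes n}$,
\begin{align}
D(\pi^*\|Q^*)-D(\pi_{S^n}\|\mP_S^{\otimes n})
&\le\ln\E\Big[\big(1+(T^n_\theta f)^\theta\big)^{1/\theta}\Big]\label{eq:l1}\\
&\le\theta^{-1}\ln\big(1+(\E\,T^n_\theta f)^\theta\big)\label{eq:l2}\\
&\le\theta^{-1}e^{-\theta n(R_2-R_1)}.\label{eq:l3}
\end{align}
Step \eqref{eq:l1} is \eqref{eq:gibbs}. Step \eqref{eq:l2} is the triangle inequality for the $1/\theta$-norm. Step \eqref{eq:l3} uses Lemma \ref{lem:functional} and $\E_{Q^{\otimes n}}f=1/L$.

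Thus $C^{\cl}_{\nc}$ of the list channel tends to $0$ as $n\to\infty$, while \eqref{eq:large} tends to infinity. This completes the proof of Theorem \ref{thm:main}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:states}}
If some box obtained by measuring finitely many copies of $\rho$ has no entropic model, then Theorem \ref{thm:main}(b) gives (ii). Otherwise, consider any non-causal $\rho$-assisted scheme with its common randomness fixed. It amounts to a single use of such a box, with settings $(w,s^n)$ and $y^n$ and outcomes $x^n$ and $\widehat w$. Inequality \eqref{eq:c2} gives $I(W;\widehat W)\le nC^{\cl}_{\nc}$, which proves (i). The two alternatives exclude each other because $C^\rho\le C^\rho_{\nc}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}
Both parts follow from one inequality for two decompositions of a quantum state.

\begin{lemma}\label{lem:coupling}
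Let $\rho=\sum_a\sigma_a=\sum_{a'}\sigma'_{a'}$ be a density operator, where all summands are positive semidefinite. There is a distribution $\mu(a,a')$, with marginals $\Tr\sigma_a$ and $\Tr\sigma'_{a'}$, such that for all $\alpha_a,\beta_{a'}\ge0$,
\begin{equation}\label{eq:coupling}
D\Big(\sum_a\alpha_a\sigma_a+\sum_{a'}\beta_{a'}\sigma'_{a'}\,\Big\|\,\rho\Big)\le\sum_{a,a'}\mu(a,a')\,\varphi(\alpha_a+\beta_{a'}).
\end{equation}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:coupling}}
Restrict to the support of $\rho$, and in this section put $K=\rho^{1/2}$. The operators $E_a=K^{-1}\sigma_aK^{-1}$ and $E'_{a'}=K^{-1}\sigma'_{a'}K^{-1}$ form two POVMs. Define
\[
\mu(a,a')=\Tr[E_aKE'_{a'}K].
\]
This is nonnegative and has the required marginals. By continuity, we may assume that all $\alpha_a$ and $\beta_{a'}$ are positive. Put
\[
F=\sum_a\alpha_aE_a+\sum_{a'}\beta_{a'}E'_{a'},\qquad G=F^{1/2},\qquad\xi=\Tr[K^2F]-\Tr[KGKG].
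\]
The left side of \eqref{eq:coupling} is $D(KFK\|K^2)$. We will show that
\begin{equation}\label{eq:sandwich}
D(KFK\|K^2)\le\Tr[K^2\varphi(F)]-\xi\le\sum_{a,a'}\mu(a,a')\varphi(\alpha_a+\beta_{a'}).
\end{equation}

\noindent{\bf [Right inequality]} Let $\mathsf L_X$ and $\mathsf R_X$ denote left and right multiplication by $X$, acting on matrices with the Hilbert--Schmidt inner product. The operators
\[
\Pi_{aa'}=\tfrac12\big(\mathsf L_{E_a}\mathsf R_{E'_{a'}}+\mathsf L_{E'_{a'}}\mathsf R_{E_a}\big)
\]
are positive semidefinite and sum to the identity. They satisfy
\[
\langle K,\Pi_{aa'}K\rangle=\mu(a,a'),\qquad\sum_{a,a'}(\alpha_a+\beta_{a'})\Pi_{aa'}=\tfrac12(\mathsf L_F+\mathsf R_F).
\]
The function $\varphi$ is operator convex. The operator Jensen inequality \cite{HP} therefore gives $\varphi(\sum_et_e\Pi_e)\preceq\sum_e\varphi(t_e)\Pi_e$ for every POVM $\{\Pi_e\}$ and all $t_e\ge0$. In an eigenbasis of $F$ with eigenvalues $f_r$, we obtain
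\begin{equation}\label{eq:jensen}
\sum_{a,a'}\mu(a,a')\varphi(\alpha_a+\beta_{a'})\ge\sum_{r,r'}|K_{rr'}|^2\varphi\Big(\frac{f_r+f_{r'}}2\Big).
\end{equation}
For $u,u'>0$ we have
\begin{equation}\label{eq:scalar}
\varphi\Big(\frac{u+u'}2\Big)\ge\frac{\varphi(u)+\varphi(u')}2-\frac{(\sqrt u-\sqrt{u'})^2}2.
\end{equation}
Indeed, by scaling we may take $u=1+x$ and $u'=1-x$ with $0\le x<1$. The claim becomes $\frac12[\varphi(1+x)+\varphi(1-x)]\le1-\sqrt{1-x^2}$. Both sides vanish at $0$, and their derivatives satisfy $\operatorname{artanh}x\le x/\sqrt{1-x^2}$, which is $t\le\sinh t$ for $x=\tanh t$. Substituting \eqref{eq:scalar} into \eqref{eq:jensen} gives the right inequality in \eqref{eq:sandwich}.

\medskip\noindent{\bf [Left inequality]} For $p\in(0,2]$, define
\[
\psi(p)=\Tr\big[(K^pF^pK^p)^{1/p}\big],\qquad\chi(p)=p\ln\psi(p)=2\ln\|G^pK^p\|_{2/p}.
\]
We use Stein's interpolation theorem for Schatten norms (see \cite[Sec.~3]{SBT}). It states that if a matrix function $X(z)$ is bounded and holomorphic on the strip $p_0\le\operatorname{Re}z\le p_1$, then
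\[
\|X((1-\vartheta)p_0+\vartheta p_1)\|_q\le\sup_t\|X(p_0+\mathrm it)\|_{q_0}^{1-\vartheta}\,\sup_t\|X(p_1+\mathrm it)\|_{q_1}^{\vartheta}
\]
whenever $\vartheta\in[0,1]$, $q_0,q_1\ge1$ and $1/q=(1-\vartheta)/q_0+\vartheta/q_1$. Take $X(z)=G^zK^z$, $q_0=2/p_0$ and $q_1=2/p_1$. Imaginary powers of $G$ and $K$ are unitary, so the boundary norms do not depend on $t$. Hence $\chi$ is convex.

In particular, $\chi(\frac12)\ge\chi(1)-\frac12\chi'(1)$. This rearranges to
\[
\psi'(1)\ge\psi(1)\ln\frac{\psi(1)}{\psi(1/2)}\ge\psi(1)-\psi(1/2)=\xi.
\]
On the other hand, direct differentiation gives
\begin{align*}
\psi'(1)&=-\Tr\varphi(KFK)+\frac{\mathrm d}{\mathrm dp}\Tr[K^{2p}F^p]\Big|_{p=1}\\
&=-\Tr\varphi(KFK)+\Tr[FK^2\ln K^2]+\Tr[K^2\varphi(F)]\\
&=\Tr[K^2\varphi(F)]-D(KFK\|K^2).
\end{align*}
This proves \eqref{eq:sandwich}, and hence the lemma.\hfill$\square$

\subsection{Quantum boxes with two settings}
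Let $\sigma_a$ and $\sigma'_{a'}$ be the receiver's unnormalized states for the outcomes of the two transmitter settings. Let $\Lambda=(a,a')$ have the law $\mu$ of Lemma \ref{lem:coupling}. Given $h\ge0$, take $\alpha_a=h(1,a)$ and $\beta_{a'}=h(2,a')$, and let $\omega$ be the first argument of the divergence in \eqref{eq:coupling}.

The receiver's measurement $j$ maps $\rho$ to $P(b\mid j)$, and it maps $\omega$ to $P(b\mid j)h_j(b)$. By data processing and the lemma,
\[
\E\varphi(h_j(B_j))\le D(\omega\|\rho)\le\E\varphi(\hat h(\Lambda)).
\]
This proves part (a).

\subsection{Channels with two states}
Consider a causal entanglement-assisted scheme with $\mathcal S=\{1,2\}$, and put $V_t=(W,Y^{t-1},B)$. Since $I(W;B)=0$, data processing and the chain rule give
\[
I(W;\widehat W)\le I(W;Y^n\mid B)\le I(W,B;Y^n)\le\sum_tI(V_t;Y_t).
\]
Fix $t$. Let $\sigma_{x|s}$ be the unnormalized state of $V_t$ on the event $X_t=x$, given $S_t=s$. The state $S_t$ is independent of everything that precedes it, and the instrument acts only on $A$. Therefore $\sum_x\sigma_{x|s}=\rho_{V_t}$ for both values of $s$. Later operations on $A$ do not change the joint state of $(V_t,Y_t)$. Thus
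\[
I(V_t;Y_t)=H(Y_t)+\sum_yD\Big(\sum_{s,x}\mP_S(s)\mN(y\mid x,s)\sigma_{x|s}\,\Big\|\,\rho_{V_t}\Big).
\]
Let $U=(x_1,x_2)$ have the law given by Lemma \ref{lem:coupling}, and consider the classical strategy that sends $x_S$. Its output $Y$ has the same law as $Y_t$. Apply the lemma for each $y$, with $\alpha_x=\mP_S(1)\mN(y\mid x,1)$ and $\beta_x=\mP_S(2)\mN(y\mid x,2)$. This gives
\[
I(V_t;Y_t)\le H(Y)+\sum_y\E\varphi\big(\Pr(y\mid U)\big)=I(U;Y)\le C^{\cl}.
\]
Fano's inequality proves part (b).\hfill$\square$

\section{Conclusion}
A single-copy entropy condition decides whether a finite non-signaling box improves the capacity of some point-to-point channel with CSIT, and any improvement can be amplified without bound. The condition holds for some nonlocal boxes, including every quantum box with two transmitter settings. It already fails for a three-setting experiment on a Bell pair.

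Several questions remain open. We have not determined the exact noise threshold for $\rho_v$ under joint measurements. We do not know whether alternative (i) of Corollary \ref{cor:states} also excludes a gain with causal CSIT, as it does for boxes. Finally, our list channels have very large output alphabets, and it would be useful to know how small they can be made.

\appendix
\section{Proof of Theorem \ref{thm:binary}}\label{app:binary}
Let $\Lambda$ be an entropic model and put $\Gamma=\E\Lambda\Lambda^\top$. Inequality \eqref{eq:var} with $g(i,a)=w_ia$ reads $(w\cdot c_j)^2\le w^\top\Gamma w$ for all $w\in\mathbb R^m$. This is \eqref{eq:cut}.

Conversely, suppose that $\Gamma=\E\Lambda\Lambda^\top$ satisfies \eqref{eq:cut}. Multiplying $\Lambda$ by an independent uniform sign, we may assume that $\Lambda$ and $-\Lambda$ have the same law. Write a nonzero $h\ge0$ as $h(i,a)=u_i+w_ia$ with $|w_i|\le u_i$. The variables $\hat h(\Lambda)$ and $h_j(B_j)$ have the same mean, so we may rescale to $\sum_iu_i=1$. Then $\hat h(\Lambda)=1+w\cdot\Lambda$ and $h_j(b)=1+b\,w\cdot c_j$. For $|x|\le1$,
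\[
\frac{\varphi(1+x)+\varphi(1-x)}2=\Psi(x^2),\qquad\Psi(t)=\sum_{r\ge1}\frac{t^r}{2r(2r-1)}.
\]
The function $\Psi$ is increasing and convex on $[0,1]$. Hence
\[
\E\varphi(\hat h(\Lambda))=\E\Psi\big((w\cdot\Lambda)^2\big)\ge\Psi(w^\top\Gamma w)\ge\Psi\big((w\cdot c_j)^2\big)=\E\varphi(h_j(B_j)).
\]

By Tsirelson's theorem \cite{Tsirelson}, an unbiased binary box is quantum if and only if $c_{ij}=\langle e_i,f_j\rangle$ for some real unit vectors $e_i,f_j$. By Schur complements, this is equivalent to \eqref{eq:cut} for some positive semidefinite $\Gamma$ with unit diagonal, namely the Gram matrix of the $e_i$. Every matrix in $\mathrm{CUT}_m$ is of this kind, and for $m=2$ the two sets of matrices coincide.\hfill$\square$

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
\subsection{Measurements on one copy}
After reflecting the receiver's Bloch vectors, the boxes in question have $c_{ij}=v\,e_i\cdot f_j$ with unit vectors $e_i,f_j\in\mathbb R^3$. The calculation below is the one behind the positive semidefinite Grothendieck inequality; compare \cite{BOV}.

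Suppose that $v^2\le3/4$. Let $\zeta$ be uniform on the unit sphere and set $\Lambda(i)=\operatorname{sgn}(e_i\cdot\zeta)$. Then $\E[\Lambda(i)\zeta]=e_i/2$, and the three coordinates of $\sqrt3\,\zeta$ are orthonormal random variables. Bessel's inequality gives
\[
\E(w\cdot\Lambda)^2\ge\tfrac34\Big|\sum_iw_ie_i\Big|^2\ge(w\cdot c_j)^2,
\]
so \eqref{eq:cut} holds.

Conversely, let $f_1,f_2,f_3$ be the coordinate vectors, and let $\nu$ be a distribution on finitely many unit vectors $e_i$. Suppose that \eqref{eq:cut} holds. Test its $j$th inequality on $w_i=\nu_i(e_i\cdot f_j)$ and sum over $j$ to obtain
\[
\frac{v^2}3\le v^2\sum_j\Big(\sum_i\nu_i(e_i\cdot f_j)^2\Big)^2\le\max_\lambda\Big|\sum_i\nu_i\lambda_ie_i\Big|^2=\max_{|\zeta|=1}\Big(\sum_i\nu_i|e_i\cdot\zeta|\Big)^2.
\]
The first step is Cauchy--Schwarz. Take $\nu$ from finer and finer partitions of the sphere, weighted by normalized area. The right side tends to $1/4$, which forces $v^2\le3/4$.

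\subsection{Joint measurements}
As in the superactivation of nonlocality \cite{Palazuelos,CABV}, we treat $k$ copies as one system of dimension $d=2^k$. By Carath\'eodory's theorem, there are finitely many orthonormal bases, with projectors $\psi_{i,a}$ and probability weights $\nu_i$, such that
\[
\sum_{i,a}\frac{\nu_i}d\,\psi_{i,a}^{\otimes2k}=\E\,\psi^{\otimes2k}
\]
for a Haar-random pure state $\psi$. All lower moments then agree as well.

On setting $i$, the transmitter measures its half of $\rho_v^{\otimes k}$ in the $i$th basis. The receiver's settings are the Pauli strings $\sigma\ne\Id$, and on setting $\sigma$ it measures $\sigma^\top$. Writing $|\sigma|$ for the number of non-identity factors, we have
\[
P(b\mid\sigma)=\tfrac12,\qquad P(a\mid i,\sigma,b)=\big(1+b\,v^{|\sigma|}\Tr[\sigma\psi_{i,a}]\big)/d.
\]
Take $g(i,a)=\nu_i\Tr[\sigma\psi_{i,a}]$. Since $\E(\Tr[\sigma\psi])^2=1/(d+1)$,
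\[
g_\sigma(b)=\frac{b\,v^{|\sigma|}}{d+1},\qquad\hat g(\lambda)=\Tr[\sigma M_\lambda],\qquad M_\lambda\triangleq\sum_i\nu_i\psi_{i,\lambda(i)}-\frac{\Id}d.
\]
If this box has an entropic model, then summing \eqref{eq:var} over $\sigma$ gives
\begin{equation}\label{eq:pauli}
\frac{(1+3v^2)^k-1}{(d+1)^2}\le d\max_\lambda\|M_\lambda\|_2^2.
\end{equation}

For $M_\lambda\ne0$, put $O=M_\lambda/\|M_\lambda\|_2$. This operator is traceless, and $|\Tr O^r|\le1$ for all $r\ge1$. The Haar moment $\E\psi^{\otimes2k}$ is the sum of the $(2k)!$ permutation operators divided by $d(d+1)\cdots(d+2k-1)$. Hence $\E(\Tr[O\psi])^{2k}\le(2k/d)^{2k}$, and
\[
\|M_\lambda\|_2=\sum_i\nu_i\Tr[O\psi_{i,\lambda(i)}]\le\Big(\sum_{i,a}\nu_i(\Tr[O\psi_{i,a}])^{2k}\Big)^{1/(2k)}\le\frac{2\sqrt2\,k}d.
\]
Now \eqref{eq:pauli} implies $(1+3v^2)^k-1\le32k^22^k$. If $3v^2>1$, this fails for large $k$. The box then has no entropic model, and Theorem \ref{thm:main}(b) applies.\hfill$\square$

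\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}
Clearly $c_0^{\EA}>0$ implies $C_0^{\EA}>0$.

\subsection{Without a perfect strategy, $C_0^{\EA}=0$}
Suppose that the channel game has no perfect quantum strategy. Let $\alpha,\beta\succeq0$ satisfy $\Tr[\alpha\beta]>0$. Let $\alpha=\sum_x\alpha_{x|s}$ and $\beta=\sum_{x'}\beta_{x'|s'}$ be decompositions into positive semidefinite operators, for all $s,s'$. Write $\alpha_{x|s}=\alpha^{1/2}E_{x|s}\alpha^{1/2}$ and $\beta_{x'|s'}=\beta^{1/2}E'_{x'|s'}\beta^{1/2}$ with POVMs $E,E'$. With $Z=\alpha^{1/2}\beta^{1/2}\ne0$,
\begin{equation}\label{eq:overlap}
\Tr[\alpha_{x|s}\beta_{x'|s'}]=\Tr[E_{x|s}ZE'_{x'|s'}Z^\dagger].
\end{equation}
Up to normalization, these are the outcome probabilities of the measurements $E$ and $(E')^\top$ on the vector $\sum_{r,r'}Z_{rr'}|r\rangle|r'\rangle$. This quantum strategy is not perfect. Hence \eqref{eq:overlap} is positive for some confusable $(x,s)$ and $(x',s')$.

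Now take any causal scheme and two distinct messages. Initially the receiver's state is $\rho_B$ under both. Given a history, the next instrument decomposes the receiver's current unnormalized state, for each value of the next channel state. Apply the preceding observation $n$ times. We obtain one history for each message, such that the two are confusable in every coordinate and the receiver's final states are not orthogonal. Some output sequence has positive probability under both histories. On that output the receiver cannot distinguish the two messages without error.

\subsection{A perfect strategy gives $c_0^{\EA}>0$}
We may assume that the strategy uses a pure state of full Schmidt rank. Its outcome probabilities can then be written as $\Tr[E_{x|s}ZE'_{x'|s'}Z]$, where $Z\succ0$ is the diagonal matrix of Schmidt coefficients and $E,E'$ are POVMs. Since the strategy is perfect, $E_{x|s}ZE'_{x'|s'}=0$ for all confusable pairs. Put
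\[
\rho=Z/\Tr Z,\qquad\alpha_{x|s}=\rho^{1/2}E_{x|s}\rho^{1/2},\qquad\beta_{x|s}=\rho^{1/2}E'_{x|s}\rho^{1/2}.
\]
The same passage to square roots of Schmidt coefficients appears in a game-to-channel reduction of Man\v{c}inska \cite{Mancinska}. We have $\alpha_{x|s}\beta_{x'|s'}=0$ for all confusable pairs.

Let the parties share $\sum_r\sqrt{\rho_{rr}}\,|r\rangle|r\rangle$. In state $s$, the transmitter measures $\{E_{x|s}^\top\}_x$ for the first message or $\{(E'_{x|s})^\top\}_x$ for the second, and it sends the outcome. This leaves the receiver with $\alpha_{x|s}$ or $\beta_{x|s}$. On seeing $y$, the receiver tests for the span of the supports of those $\alpha_{x|s}$ with $\mN(y\mid x,s)>0$. This identifies the message with certainty.

Finally, a two-player game with binary answers that has a perfect quantum strategy also has a perfect classical strategy \cite{CHTW}. This gives the last assertion.\hfill$\square$

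\begin{thebibliography}{99}
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted classical capacity of noisy quantum channels,'' \emph{Phys. Rev. Lett.}, vol. 83, 1999.
\bibitem{Matthews} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{YJ} Y. Yao and S. A. Jafar, ``Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT,'' arXiv:2603.20416, 2026.
\bibitem{Shannon} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol. 2, 1958.
\bibitem{GP} S. I. Gelfand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
\bibitem{Dupuis} F. Dupuis, ``The capacity of quantum channels with side information at the transmitter,'' in \emph{Proc. IEEE ISIT}, 2009.
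\bibitem{Pereg} U. Pereg, ``Entanglement-assisted capacity of quantum channels with side information,'' arXiv:1909.09992, 2019.
\bibitem{YJvirtual} Y. Yao and S. A. Jafar, ``Virtual signaling of CSIT via non-signaling assistance,'' arXiv:2506.17803, 2025.
\bibitem{YJns} Y. Yao and S. A. Jafar, ``Non-signaling assisted capacity of a classical channel with causal CSIT,'' arXiv:2602.11568, 2026.
\bibitem{YJmac} Y. Yao and S. A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412, 2026.
\bibitem{NotAll} ``Not all bipartite entangled states are useful for classical communication,'' arXiv:2612.34520, 2026.
\bibitem{IC} M. Paw{\l}owski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter, and M. \.Zukowski, ``Information causality as a physical principle,'' \emph{Nature}, vol. 461, 2009.
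\bibitem{GM} M. Gachechiladze and N. Miklin, ``Information causality characterizes the set of quantum correlations in the simplest Bell scenario,'' arXiv:2609.10508, 2026.
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{AJW} A. Anshu, R. Jain, and N. A. Warsi, ``Building blocks for communication over noisy quantum networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Shor} P. W. Shor, ``Equivalence of additivity questions in quantum information theory,'' \emph{Commun. Math. Phys.}, vol. 246, 2004.
\bibitem{ADJ} A. Anshu, V. K. Devabathini, and R. Jain, ``Quantum communication using coherent rejection sampling,'' \emph{Phys. Rev. Lett.}, vol. 119, 2017.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{AGT} A. Ac\'in, N. Gisin, and B. Toner, ``Grothendieck's constant and local models for noisy entangled quantum states,'' \emph{Phys. Rev. A}, vol. 73, 2006.
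\bibitem{HP} F. Hansen and G. K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol. 35, 2003.
\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel, ``Multivariate trace inequalities,'' \emph{Commun. Math. Phys.}, vol. 352, 2017.
\bibitem{Tsirelson} B. S. Tsirelson, ``Quantum analogues of the Bell inequalities. The case of two spatially separated domains,'' \emph{J. Soviet Math.}, vol. 36, 1987.
\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' in \emph{Proc. ICALP}, 2010.
\bibitem{Palazuelos} C. Palazuelos, ``Superactivation of quantum nonlocality,'' \emph{Phys. Rev. Lett.}, vol. 109, 2012.
\bibitem{CABV} D. Cavalcanti, A. Ac\'in, N. Brunner, and T. V\'ertesi, ``All quantum states useful for teleportation are nonlocal resources,'' \emph{Phys. Rev. A}, vol. 87, 2013.
\bibitem{Mancinska} L. Man\v{c}inska, ``The right entanglement for perfect nonlocality and zero-error communication,'' arXiv:2610.06512, 2026.
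\bibitem{CHTW} R. Cleve, P. H{\o}yer, B. Toner, and J. Watrous, ``Consequences and limits of nonlocal strategies,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2004.
\end{thebibliography}
\end{document}
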